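# A Short Proof of the Consistency of Modified Histograms in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berlinet and Rouvière studied modified histograms built on the quantile grid of a product reference density. They proved consistency in information divergence, almost surely and in expectation, when the unknown density has finite divergence from the reference density, the number of intervals on each axis tends to infinity, and the number of cells is negligible compared with the sample size. We give a short direct proof under the same assumptions. Comparing the logarithm with one of its chords bounds the random part of the error by a weighted $L_1$ error of the cell frequencies. The weights are at most logarithmic in the sample size, so the binomial variance and the bounded differences inequality finish the proof.

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations with an unknown density $f$ on $\mathbb{R}^d$. The error of a density estimate $f_n$ will be measured by the information divergence

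$$D(f,f_n)=\int_{\mathbb{R}^d} f(x)\log\frac{f(x)}{f_n(x)}\,dx\in[0,\infty].$$

For an ordinary histogram, one empty cell of positive probability makes this error infinite. Barron (1988) and Barron, Györfi and van der Meulen (1992) proposed the following remedy.

- Choose a *reference density* $g$, with probability measure $\nu$.
- Divide $\mathbb{R}^d$ into cells $A_1,\ldots,A_m$ of equal $\nu$-measure $h=1/m$.
- Count the number $N_i$ of observations in $A_i$, and define the *modified histogram*

$$f_n(x)=\frac{N_i+1}{nh+1}\,g(x),\qquad x\in A_i. \tag{1.1}$$

Berlinet and Rouvière (2005) take for $g$ a product density and cut each axis at the quantiles of the corresponding factor. Their consistency theorem is Theorem 2.1 below. To prove it, they remove the gaps in the support of $g$ and apply a criterion of Csiszár (1973) to the resulting partitions. They then invoke Theorem 2 of Barron, Györfi and van der Meulen (1992), which contains all the probabilistic work.

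The difficult point is almost sure convergence when nothing more than $m/n\to0$ is known about the growth of $m$. This calls for a tail bound on the loss of the add-one estimate $(N_i+1)/(n+m)$ of the cell probabilities. The bound of Bhattacharyya, Gayen, Price and Vinodchandran (2021) has logarithmic factors in front of $m/n$ and does not cover the whole range. Later bounds do cover it. Han, Jana and Wu (2021) use Poisson sampling and sub-exponential concentration. Canonne, Sun and Suresh (2023) observe that the bounded differences inequality is useless for the loss itself, since one observation can change it by an amount of order one. They apply the inequality to truncated terms under Poisson sampling, and compare the two sampling models by a coupling. Mourtada (2025) obtains the optimal bound by separating a Hellinger term from the contribution of severely underestimated cells, whose moments he estimates.

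The purpose of this paper is to show that consistency needs none of these devices. We use instead the elementary inequality

$$s\log\frac{1+s}{1+t}\le (s-t)_+\log(1+s),\qquad s,t\ge0. \tag{1.2}$$

It is obvious for $t\ge s$. For $t<s$ it reads $\log(1+t)\ge (t/s)\log(1+s)$, which holds by concavity. It yields a majorant of the loss that one observation changes by at most $\log(1+n)/n$. All cells are then treated alike, and the same majorant gives both modes of convergence.

The other ingredients are known. The splitting of the error into an approximation term and an estimation term is the usual one for (1.1), going back to Barron, Györfi and van der Meulen (1992). The quantile transformation and the lower semicontinuity argument used for the first term are classical. Bounded differences were applied to $L_1$ errors of density estimates by Devroye (1991) and, with increments of order $(\log n)/n$, to the empirical entropy by Antos and Kontoyiannis (2001). Logarithmic weights on underestimated cells also occur in the decomposition of Mourtada (2025). The contribution here is the reduction by (1.2).

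Section 2 contains the proof and its consequence for data-driven partitions. Section 3 recovers, for completeness, the invariance results of Berlinet and Rouvière.

## 2 Consistency of the estimator

The following notion is due to Csiszár (1973).

**Definition 2.1** *Partitions $\mathcal P_n$ of $\mathbb{R}^d$ form a $\nu$-approximating sequence if, for each measurable set $B$, there are unions $B_n$ of cells of $\mathcal P_n$ with $\nu(B_n\triangle B)\to0$.*

Beyond basic integration and probability, we use only the bounded differences inequality of McDiarmid (1989). Let $W$ be a measurable real function of $n$ independent random variables, and suppose that changing any one argument changes its value by at most $c$. Then

$$\mathbf P\{W\ge \mathbf EW+\epsilon\}\le\exp\Big(-\frac{2\epsilon^2}{nc^2}\Big),\qquad \epsilon>0. \tag{2.1}$$

### 2.1 Regular modified histograms

Let $g(x)=g_1(x_1)\cdots g_d(x_d)$, where the $g_j$ are arbitrary univariate densities. Write $G_j$ for their distribution functions and $G_j^{-1}(u)=\inf\{x:G_j(x)\ge u\}$ for $0<u<1$. The estimate is constructed in three steps.

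- Choose positive integers $m_1,\ldots,m_d$ depending on $n$. Put $h_j=1/m_j$, $m=m_1\cdots m_d$ and $h=1/m$.
- Put $q_{j,k}=G_j^{-1}(kh_j)$ for $0<k<m_j$, with $q_{j,0}=-\infty$ and $q_{j,m_j}=\infty$. Let $\mathcal P_n$ consist of the cells
$$\mathbb{R}^d\cap\prod_{j=1}^d(q_{j,i_j-1},\,q_{j,i_j}],\qquad 1\le i_j\le m_j. \tag{2.2}$$
- Number these cells $A_1,\ldots,A_m$ and define the *regular modified histogram* $f_n$ by (1.1).

The dependence on $n$ is mostly left out of the notation. The partitions need not be nested.

**Theorem 2.1** (Berlinet and Rouvière, 2005) *Let $g$, $\mathcal P_n$ and $f_n$ be as above, and suppose that $\max_j h_j\to0$ as $n\to\infty$.*

*(i) The sequence $\{\mathcal P_n\}$ is $\nu$-approximating.*

*(ii) If also $D(f,g)<\infty$ and $nh\to\infty$, then*

$$\lim_{n\to\infty}\mathbf ED(f,f_n)=0\qquad\text{and}\qquad\lim_{n\to\infty}D(f,f_n)=0\quad a.s.$$

**Proof of (i).** For $u\in(0,1)^d$, let $Q(u)=(G_1^{-1}(u_1),\ldots,G_d^{-1}(u_d))$. Since $G_j^{-1}(u_j)\le x$ is equivalent to $u_j\le G_j(x)$, the map $Q$ carries Lebesgue measure to $\nu$. By continuity of $G_j$ we have $G_j(q_{j,k})=kh_j$, so the inverse image of the cell (2.2) is the box

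$$(0,1)^d\cap\prod_{j=1}^d\big((i_j-1)h_j,\,i_jh_j\big].$$

In particular each cell has $\nu$-measure $h$, and $f_n$ is a density.

For $\varphi\in L_1(\nu)$, let $\Pi_n\varphi$ be equal on each cell to the $\nu$-average of $\varphi$ over that cell. Then $(\Pi_n\varphi)\circ Q$ is obtained by averaging $\varphi\circ Q$ over the boxes. Averaging is a contraction in $L_1$. The diameters of the boxes tend to zero, so the box averages of a continuous function $\psi$ on $[0,1]^d$ converge uniformly to $\psi$. Hence

$$\limsup_{n\to\infty}\|\Pi_n\varphi-\varphi\|_{L_1(\nu)}\le2\|\varphi\circ Q-\psi\|_{L_1((0,1)^d)}.$$

Continuous functions being dense, we obtain

$$\Pi_n\varphi\to\varphi\quad\text{in }L_1(\nu). \tag{2.3}$$

Given $B$, the set $B_n=\{\Pi_n\mathbf 1_B>1/2\}$ is a union of cells, and

$$\nu(B_n\triangle B)\le2\|\Pi_n\mathbf 1_B-\mathbf 1_B\|_{L_1(\nu)}\to0 .$$

**Proof of (ii).** Let $p_i=\int_{A_i}f$. With the convention $0\log0=0$, put

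$$b_n=D(f,g)-\sum_{i=1}^m p_i\log(mp_i),\qquad W_n=\sum_{i=1}^m\Big(p_i-\frac{N_i}{n}\Big)_+\log(1+np_i).$$

On $A_i$, the estimate $f_n$ equals $g$ times the constant $m(1+N_i)/(n+m)$. Therefore

$$\begin{aligned}
0\le D(f,f_n)&=D(f,g)-\sum_{i=1}^m p_i\log\frac{m(1+N_i)}{n+m}\\
&=b_n+\log\Big(1+\frac mn\Big)+\sum_{i=1}^m p_i\log\frac{np_i}{1+N_i}\\
&\le b_n+\frac mn+W_n .
\end{aligned}\tag{2.4}$$

In the last step we increased the numerator $np_i$ to $1+np_i$ and applied (1.2) with $s=np_i$ and $t=N_i$. By assumption $m/n\to0$, so only $b_n$ and $W_n$ remain to be examined.

*The term $b_n$.* As $D(f,g)<\infty$, the law of $X_1$ has a density $r=f/g$ with respect to $\nu$. The function $r_n=\Pi_nr$ equals $mp_i$ on $A_i$. By (2.3), every subsequence of $(r_n)$ has a further subsequence converging to $r$ $\nu$-almost everywhere. The function $t\log t$ is continuous and bounded below on $[0,\infty)$, so Fatou's lemma gives

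$$\liminf_{n\to\infty}\sum_{i=1}^m p_i\log(mp_i)=\liminf_{n\to\infty}\int r_n\log r_n\,d\nu\ge\int r\log r\,d\nu=D(f,g).$$

Thus $\limsup_n b_n\le0$.

*The term $W_n$.* Since $N_i$ is binomial with parameters $n$ and $p_i$, we have $\mathbf E|p_i-N_i/n|\le\sqrt{p_i/n}$. Also $\log(1+s)\le4\log(1+s^{1/4})\le4s^{1/4}$. With Hölder's inequality, this gives

$$\mathbf EW_n\le4n^{-1/4}\sum_{i=1}^m p_i^{3/4}\le4\Big(\frac mn\Big)^{1/4}\to0. \tag{2.5}$$

Moving one observation to another cell affects only two terms of $W_n$. One can only increase and the other can only decrease, each by at most $c=\log(1+n)/n$. So $W_n$ changes by at most $c$, and (2.1) yields

$$\mathbf P\{W_n\ge\mathbf EW_n+\epsilon\}\le\exp\Big(-\frac{2n\epsilon^2}{\log^2(1+n)}\Big). \tag{2.6}$$

The right-hand side is summable for every $\epsilon>0$. By (2.5) and the Borel–Cantelli lemma, $W_n\to0$ in mean and almost surely. Both assertions now follow from (2.4). ■

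**Remark 2.1** The proof of (ii) uses the grid only through $\nu(A_i)=h$ and (2.3). Property (2.3) holds for every $\nu$-approximating sequence of equal-measure partitions. Indeed, $\Pi_n$ is a contraction fixing $\mathbf 1_{B_n}$, so $\|\Pi_n\mathbf 1_B-\mathbf 1_B\|_{L_1(\nu)}\le2\nu(B_n\triangle B)$, and simple functions are dense. Hence (1.1) is consistent in both senses for any reference density and any such sequence, provided that $D(f,g)<\infty$ and $nh\to\infty$. This reproves the theorem of Barron, Györfi and van der Meulen in the form used by Berlinet and Rouvière.

### 2.2 Data-driven modified histograms

To adapt the cells to correlated data, Berlinet and Rouvière use the coordinate system of Chaudhuri and Sengupta (1993). Fix $n_0>d+1$, and let $X_1,\ldots,X_{n_0},X_1^\star,\ldots,X_n^\star$ be independent with density $f$. Keep the product density $g$ and the cells $A_i$ of Subsection 2.1.

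- For a set $\alpha=\{k_0,\ldots,k_d\}$ of $d+1$ indices in $\{1,\ldots,n_0\}$, let $X(\alpha)$ be the matrix with columns $X_{k_j}-X_{k_0}$, $1\le j\le d$. It is almost surely invertible, because affine hyperplanes have probability zero.
- Let $\theta=(G_j^{-1}(1/2))_{1\le j\le d}$. Let $\theta_\alpha$ be the coordinatewise median (the order statistic of rank $\lfloor n_0/2\rfloor$) of the points $X(\alpha)^{-1}X_k$, $k\le n_0$. Put
$$T_\alpha(x)=X(\alpha)^{-1}x-\theta_\alpha+\theta,\qquad g_\alpha=\frac{g\circ T_\alpha}{|\det X(\alpha)|}.$$
- Let $f_n^\alpha$ be the estimate (1.1) with sample $X_1^\star,\ldots,X_n^\star$, reference density $g_\alpha$ and cells $T_\alpha^{-1}(A_i)$.

Write $\mathbf E^{(n_0)}$ for conditional expectation given $X_1,\ldots,X_{n_0}$. Their Corollary 2.1 follows by conditioning, as in their paper.

**Corollary 2.1** *Suppose that $\max_jh_j\to0$ and $nh\to\infty$. Then, almost surely on the event $\{D(f,g_\alpha)<\infty\}$,*

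$$\mathbf E^{(n_0)}D(f,f_n^\alpha)\to0\qquad\text{and}\qquad D(f,f_n^\alpha)\to0 .$$

**Proof.** Given $X_1,\ldots,X_{n_0}$, the points $T_\alpha(X_k^\star)$ are independent with density $\tilde f=|\det X(\alpha)|\,f\circ T_\alpha^{-1}$. If $\tilde f_n$ is their regular modified histogram, then $f_n^\alpha=\tilde f_n\circ T_\alpha/|\det X(\alpha)|$. A change of variables gives $D(f,g_\alpha)=D(\tilde f,g)$ and $D(f,f_n^\alpha)=D(\tilde f,\tilde f_n)$. Apply Theorem 2.1 conditionally, and then Fubini's theorem. ■

## 3 Selection of α

For $n\ge2$, let $f_n^{\alpha,k}$ be obtained from $f_n^\alpha$ by replacing each cell count with $n/(n-1)$ times the count without $X_k^\star$. Berlinet and Rouvière select a minimizer $\hat\alpha$ of

$$CV(\alpha)=-\frac1n\sum_{k=1}^n\log f_n^{\alpha,k}(X_k^\star).$$

The next statement combines their Theorems 2.2 and 3.1. The proof is their computation, condensed into one identity.

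**Theorem 3.1** *Apply an invertible affine map $L(x)=Mx+v$ to all $n_0+n$ observations, keeping $g$ and $m_1,\ldots,m_d$ fixed. Almost surely, for every $\alpha$, the cells are replaced by their images under $L$ and the cell counts are unchanged. The set of minimizers of $CV$ is also unchanged.*

**Proof.** Use primes for objects computed from the transformed data. Then $X'(\alpha)=MX(\alpha)$, so

$$X'(\alpha)^{-1}L(x)=X(\alpha)^{-1}x+X'(\alpha)^{-1}v .$$

The median $\theta_\alpha$ is shifted by the same vector $X'(\alpha)^{-1}v$, and hence

$$T'_\alpha\circ L=T_\alpha .$$

This proves the assertions on cells and counts. It also gives $g'_\alpha\circ L=g_\alpha/|\det M|$, so that $CV'(\alpha)=CV(\alpha)+\log|\det M|$ for all $\alpha$. ■

**Remark 3.1** Under the assumptions of Corollary 2.1, suppose that $D(f,g_{\hat\alpha})<\infty$ almost surely for each $n$. Then $D(f,f_n^{\hat\alpha})$ is at most the sum of $D(f,f_n^\alpha)$ over those $\alpha$ with $D(f,g_\alpha)<\infty$. This finite set depends only on $X_1,\ldots,X_{n_0}$. Both conclusions of the corollary therefore hold almost surely for the selected estimate.

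## 4 Concluding Remarks

1) The probabilistic part of the proof of Theorem 2.1 consists of (2.5) and (2.6). It involves no Poisson sampling, truncation or classification of cells, and it quotes no earlier result on density estimates or partitions.

2) Inequality (1.2) is of first order, and the rate in (2.5) is not optimal for the loss. The expected loss of the add-one estimate is known to be at most $m/n$. The bounds of Han, Jana and Wu, of Canonne, Sun and Suresh, and of Mourtada have a leading term of that order. The simplification claimed here concerns the consistency theorem, and does not extend to those finer results.

3) The theorem of Barron, Györfi and van der Meulen is referred to as Berlinet and Rouvière report it. The comparison of methods in Section 1 is with the later tail bounds, and no line-by-line comparison with the 1992 proof has been made.

## References

[1] A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures and Algorithms*, 19:163–193, 2001.

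[2] A. R. Barron. The convergence in information of probability density estimators. *IEEE International Symposium on Information Theory*, Kobe, 1988.

[3] A. R. Barron, L. Györfi and E. C. van der Meulen. Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, 38:1437–1454, 1992.

[4] A. Berlinet and L. Rouvière. Effective construction of modified histograms in higher dimensions. Version of February 16, 2005.

[5] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. *ACM Symposium on Theory of Computing*, 2021. arXiv:2011.04144.

[6] C. L. Canonne, Z. Sun and A. T. Suresh. Concentration bounds for discrete distribution estimation in KL divergence. arXiv:2302.06869, 2023.

[7] P. Chaudhuri and D. Sengupta. Sign tests in multidimension: inference based on the geometry of the data cloud. *Journal of the American Statistical Association*, 88:1363–1370, 1993.

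[8] I. Csiszár. Generalized entropy and quantization problems. In *Transactions of the Sixth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, pages 159–174. Academia, Prague, 1973.

[9] L. Devroye. Exponential inequalities in nonparametric estimation. In G. Roussas, editor, *Nonparametric Functional Estimation and Related Topics*, pages 31–44. Kluwer, 1991.

[10] Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[12] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.
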